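# A Square-Root Barrier for Semidefinite Relaxations of Sparse PCA and an Application to Majorization Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Tawarmalani, and Richard strengthened the classical semidefinite relaxation of sparse principal component analysis (sparse PCA), closing about 98% of its gap on random instances of dimension up to 50. We study how far such strengthening can go in the worst case, for dimension $n$, sparsity $K$, and relaxations whose constraints do not depend on the covariance matrix. First, we show that the classical relaxation overestimates the optimum by a factor $O(\min\{\sqrt K,n/K\})$. Second, we prove that if $K\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, then every semidefinite relaxation of polynomial size loses a factor $\Omega(\sqrt K)$. Third, for $K\le n^{1/11}$ and $1\le r\le K$, we show that the best factor attainable with size $n^{\Theta(r)}$ is $\Theta(\sqrt{K/r})$. Finally, for every $n$ and $K$, we construct an instance on which the majorization relaxations have the same value as the classical one, and its loss is the largest possible up to a factor $O(\log n)$.

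**Keywords:** sparse PCA, semidefinite relaxations, extended formulations, integrality gap, majorization

## 1 Introduction

This paper studies the limits of convex relaxations for sparse PCA. Given a positive semidefinite $n\times n$ matrix $\Sigma$ and an integer $2\le K\le n$, the problem is to compute

$$z^*(\Sigma)=\max\{x^\top\Sigma x \mid \|x\|=1,\ \operatorname{card}(x)\le K\}.$$

Its feasible set is invariant under permutations and sign changes. Kim, Tawarmalani, and Richard [13] use this invariance to describe its convex hull compactly through majorization. Because the objective is quadratic, they then carry majorization over to the matrices $xx^\top$. The resulting relaxations strengthen the *$D$-relaxation* of [7],

$$\mathcal D=\{X\succeq0\mid \operatorname{tr}X\le1,\ \textstyle\sum_{i,j}|X_{ij}|\le K\}.$$

The strongest in their experiments, the $T$-relaxation, closes about 98% of the gap of $\mathcal D$ on random instances with $n\le50$. We ask whether this construction, or any other of comparable size, improves on $\mathcal D$ in the worst case.

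To make the question precise, let $\mathcal S^N_+$ be the cone of positive semidefinite matrices of order $N$. A *relaxation of size $N$* is an affine image $\mathcal R$ of an affine section of $\mathcal S^N_+$ that contains $xx^\top$ for every feasible $x$. Its *ratio* is

$$\rho(\mathcal R)=\sup_{0\ne\Sigma\succeq0}\ \frac{\sup_{X\in\mathcal R}\langle\Sigma,X\rangle}{z^*(\Sigma)}.$$

This model allows arbitrary auxiliary variables, linear inequalities, and second-order cone constraints. It covers all relaxations in [3, 7, 13], each of which has polynomial size. It requires that $\Sigma$ enter only through the objective.

Our main result, Theorem 4.1, states that for an absolute constant $c>0$ and every $0<\gamma\le1/2$,

$$K(\ln N)^4\le c\,n^{1/2-\gamma}\quad\Longrightarrow\quad \rho(\mathcal R)\ge c\,\gamma^{3/2}\sqrt{\frac{K\ln n}{\ln N}}.$$

We also show that $\rho(\mathcal D)=O(\sqrt K)$. Hence, for $K$ polynomially smaller than $\sqrt n$, no relaxation of polynomial size improves the ratio of $\mathcal D$ by more than a constant factor. The dependence on $N$ is also optimal. The bound needs no complexity assumption and no symmetry of $\mathcal R$.

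Earlier bounds for sparse PCA concern particular relaxations or rest on conjectures. Li and Xie [17] prove the guarantee $\min\{K,n/K\}$ for one of their relaxations, and Cifuentes and Li [6] analyze the gap of another. Chan, Papailiopoulos, and Rubinstein [5] give an approximation algorithm with factor $n^{1/3}$ and a subpolynomial gap for $\mathcal D$. Lower bounds on random covariance matrices are known for the basic relaxation [10, 15] and for the sum-of-squares hierarchy [18, 19]. Hardness under the planted clique conjecture is shown in [2]. Low-degree calculations [9] predict a tradeoff for running time that is analogous to ours for size.

Lower bounds against all small semidefinite programs were obtained for constraint satisfaction problems by Lee, Raghavendra, and Steurer [16]; see [14, 20] for recent exponential bounds. The usual way of transferring such bounds duplicates variables. This does not preserve a gap for sparse PCA, because $K$ copies of one variable already create a large sparse eigenvalue. We therefore work directly with Gaussian covariance matrices.

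The argument has three steps. A small relaxation expresses its slack through a positive semidefinite matrix that depends on the data. After noise is added to the data, this matrix is very nearly a sum of squares of functions of low degree. Such squares remain almost nonnegative under a functional that imitates a planted sparse component, whereas the slack would become negative if the ratio were small. The functional is an instance of pseudo-calibration [1, 12]. Reducing the degree on a random support follows [16]. The use of noise to cope with a functional of large supremum norm is suggested by Kothari and Lin [14]. We prove the versions of these tools that we need.

In Section 2, we derive the upper bounds. Section 3 develops two lemmas on matrix-valued functions, and Section 4 uses them to prove the lower bound. In Section 5, we return to the relaxations of [13] and determine their ratio for all $n$ and $K$, up to a logarithmic factor.

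## 2 Guarantees for relaxations of sparse PCA

In this section, we bound the ratio of $\mathcal D$ and then show how it can be reduced by increasing the size. We write $\mathcal S^n$ for the symmetric matrices of order $n$. The feasible matrices $xx^\top$ affinely span the trace-one hyperplane of $\mathcal S^n$, so every relaxation has size $N\ge n$.

The first proof uses the two estimates behind the algorithm of [5], one for columns and one for the leading eigenvector.

**Proposition 2.1.** *The $D$-relaxation satisfies $\rho(\mathcal D)\le\min\{1+\frac58\sqrt{K-1},\ n/K\}$.*

*Proof.* Scale $\Sigma$ so that $z^*(\Sigma)=1$. Every principal submatrix $M$ of order at most $K$ then satisfies $M^2\preceq M$. Hence the squares of any $K-1$ off-diagonal entries in row $i$ sum to at most $\Sigma_{ii}-\Sigma_{ii}^2\le1/4$.

Let $t=1/(2\sqrt{K-1})$. Fewer than $K-1$ off-diagonal entries of a row exceed $t$ in absolute value. Since $a-t\le a^2/(4t)$, we obtain $\sum_{j\ne i}(|\Sigma_{ij}|-t)_+\le1/(16t)$. For $X\in\mathcal D$, the inequality $|X_{ij}|\le(X_{ii}+X_{jj})/2$ now gives

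$$\langle\Sigma,X\rangle\le\Big(1+\frac1{16t}\Big)\operatorname{tr}X+t(K-\operatorname{tr}X)\le1+\frac58\sqrt{K-1}.$$

For the second bound, let $w$ be a unit leading eigenvector. Obtain $y$ from $w$ by keeping $K$ uniformly chosen coordinates and setting the rest to zero. By convexity,

$$(K/n)^2\lambda_{\max}(\Sigma)\le\mathbb E\,y^\top\Sigma y\le\mathbb E\|y\|^2=K/n.$$

Finally, $\langle\Sigma,X\rangle\le\lambda_{\max}(\Sigma)$ on $\mathcal D$. ∎

We next use the $K$-support norm $\|\cdot\|_K^{sp}$, whose unit ball is the convex hull of the feasible vectors. Its epigraph has a second-order cone formulation of polynomial size [13, Section 3]. Recall also that the unit sphere of $\mathbb R^r$ has a $1/2$-net with at most $5^r$ points, and that the convex hull of such a net contains the ball of radius $1/2$.

**Proposition 2.2.** *There is an absolute constant $C_0$ such that, for every integer $1\le r\le K$, some relaxation of size at most $n^{C_0r}$ has ratio at most $2\sqrt{\lceil K/r\rceil}$.*

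*Proof.* Let $\mathcal N$ be the union of such nets over all supports of cardinality $r$, so that $|\mathcal N|\le(5n)^r$. Put $\beta=2\sqrt{\lceil K/r\rceil}$ and define

$$\mathcal R=\Big\{\tfrac12\sum_{a\in\mathcal N}(ay_a^\top+y_aa^\top)\ \Big|\ \sum_{a\in\mathcal N}\|y_a\|_K^{sp}\le\beta\Big\}.$$

This set has the stated size. A feasible $x$ splits into $\lceil K/r\rceil$ vectors with disjoint supports of cardinality at most $r$, and their norms sum to at most $\beta/2$. Thus $x=\sum_ac_aa$ with $\sum_a|c_a|\le\beta$. Taking $y_a=c_ax$ shows that $xx^\top\in\mathcal R$.

The Cauchy–Schwarz inequality for $\Sigma$ gives $a^\top\Sigma y\le z^*(\Sigma)\|y\|_K^{sp}$ for all $a\in\mathcal N$ and all $y$. Therefore $\rho(\mathcal R)\le\beta$. ∎

## 3 Matrix-valued functions of independent vectors

In this section, $v=(v_1,\dots,v_\nu)$ consists of independent standard Gaussian vectors in $\mathbb R^m$, and $\mathbb E$ denotes expectation over $v$. All functions are Borel measurable. For a matrix-valued function $F$, we write $\|F\|^2=\mathbb E\|F(v)\|_F^2$.

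We use the orthogonal Efron–Stein decomposition $F=\sum_{W\subseteq[\nu]}F_W$. Here $F_W$ depends only on the vectors indexed by $W$ and has mean zero in each of them.

For $t\ge0$, obtain $v'$ from $v$ by resampling each vector independently with probability $1-e^{-t}$, and set $P_tF(v)=\mathbb E[F(v')\mid v]$. The operators $P_t$ are self-adjoint, form a semigroup, and satisfy $P_tF=\sum_We^{-t|W|}F_W$.

### 3.1 Decomposition into smooth squares

We first show that noise turns a bounded positive semidefinite function into a sum of averaged squares of smooth functions, up to an exponentially small error.

**Lemma 3.1.** *Let $h\ge1$ be an integer and $\varepsilon=1/(4h^2)$. Let $B$ take values in $\mathcal S^M_+$, where $M\le2^h$, and suppose that $\operatorname{tr}B\le1$ everywhere. Then*

$$P_1B=\sum_aP_{t_a}\big((P_\varepsilon G_a)^2\big)+E,$$

*where the sum has at most $h$ terms, $t_a\ge0$, each $G_a$ is symmetric with $\|G_a(v)\|_F\le1$ everywhere, $E\succeq0$, and $\mathbb E\operatorname{tr}E\le2^{-h}$.*

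*Proof.* For positive semidefinite $Y,Q$ with $\operatorname{range}Y\subseteq\operatorname{range}Q$, we have

$$\operatorname{tr}(Y\ln Y-Y\ln Q-Y+Q)\ge\|Y^{1/2}-Q^{1/2}\|_F^2.\tag{1}$$

Indeed, expanding both sides in eigenbases of $Y$ and $Q$ reduces (1) to the scalar inequality $y\ln(y/q)-y+q\ge(\sqrt y-\sqrt q)^2$. The latter follows from $\ln u\le u-1$ at $u=\sqrt{q/y}$.

Let $\sigma=\mathbb E\operatorname{tr}B$, and suppose that $\sigma>2^{-h}$. Define $B_i=P_{i\varepsilon}B$ and $H_i=\mathbb E\operatorname{tr}(B_i\ln B_i)$. The eigenvalues of $B_i$ lie in $[0,1]$, and $\mathbb E\operatorname{tr}B_i=\sigma$. Jensen's inequality therefore gives

$$0\ge H_i\ge\sigma\ln(\sigma/M)\ge-2h\sigma.$$

Consequently, $H_i-H_{i+1}\le\sigma/2$ for some $0\le i<4h$.

For this $i$, put $G=B_i^{1/2}$, $R=P_\varepsilon G$, and $B'=B_{i+1}-R^2$. With $v'$ obtained by resampling for time $\varepsilon$,

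$$B'(v)=\mathbb E\big[(G(v')-R(v))^2\mid v\big]\succeq0.$$

Apply (1) to $Y=B_i(v')$ and $Q=B_{i+1}(v)=\mathbb E[Y\mid v]$. The range condition holds almost surely. Since a conditional mean minimizes the mean squared error,

$$\mathbb E\operatorname{tr}B'\le\mathbb E\|G(v')-B_{i+1}(v)^{1/2}\|_F^2\le H_i-H_{i+1}\le\sigma/2.$$

Also, $\operatorname{tr}B'\le\operatorname{tr}B_{i+1}\le1$ everywhere.

We have shown that $P_{1/h}B=P_t(R^2)+P_tB'$, where $t=(4h-i-1)\varepsilon$. The remainder $P_tB'$ satisfies the hypotheses of the lemma and has at most half the expected trace of $B$. Repeat the construction on the remainder until its expected trace is at most $2^{-h}$. This takes at most $h$ rounds, each using time $1/h$. Applying the semigroup for the unused time completes the proof. ∎

### 3.2 A functional that is almost nonnegative on smooth squares

Assume now that $\nu=Kb$, and partition $[\nu]$ into $K$ groups of size $b$. Let $S$ contain one uniformly chosen index from each group, independently. We write $\mathbb E_S$ for the average over $S$.

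**Definition 3.1.** Let $\lambda\ge1$ and let $d$ be a positive integer. A probability measure $\mu$ on $(\mathbb R^m)^K$ is *$(\lambda,d)$-diffuse* if, for every $U\subseteq[K]$ with $|U|\le4d$, its marginal on $U$ has density at most $\lambda^{|U|}$ with respect to the standard Gaussian measure.

Fix such a measure. For $I\subseteq S$ with $|I|\le4d$, let $L_I$ be its marginal density on the groups that meet $I$, evaluated at $(v_i)_{i\in I}$. Define

$$\Delta_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}L_J,\qquad \Lambda_S=\sum_{I\subseteq S,\ |I|\le d}\Delta_I.$$

The function $\Delta_I$ has mean zero in each $v_i$ with $i\in I$. Moreover,

$$|\Delta_I|\le(2\lambda)^{|I|},\qquad|\Lambda_S|\le(4\lambda K)^d.\tag{2}$$

Let $\mathbb E_{\mu,S}$ denote expectation when $(v_i)_{i\in S}$ has law $\mu$ and the other vectors remain independent Gaussians. Suppose that $f$ is a finite sum of integrable functions, each depending on at most $k\le4d$ of the vectors indexed by $S$ and arbitrarily on the others. Then

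$$\sum_{I\subseteq S,\ |I|\le k}\mathbb E[\Delta_If]=\mathbb E_{\mu,S}f.\tag{3}$$

To see this, consider a summand that depends on $U\subseteq S$. Only the sets $I\subseteq U$ contribute, and $\sum_{I\subseteq U}\Delta_I=L_U$.

**Lemma 3.2.** *Let $\mu$ be $(\lambda,d)$-diffuse, let $0<\varepsilon\le1$, and suppose that*

$$\delta:=8\lambda\varepsilon^{-1}\sqrt{K/b}\le1/2.$$

*For each $S$, let $A_S$ be a positive semidefinite matrix of spectral norm at most one. Let $R=P_\varepsilon G$, where $G$ is symmetric and $\|G(v)\|_F\le1$ everywhere. Then, for every $t\ge0$,*

$$\mathbb E_S\,\mathbb E\big[\Lambda_S\langle A_S,P_t(R^2)\rangle\big]\ge-3\delta^d.$$

*Proof.* Resampling a draw from $\mu$ for time $t$ replaces each $L_I$ by $P_tL_I$. It therefore yields another $(\lambda,d)$-diffuse measure, whose associated function is $P_t\Lambda_S$. Since $P_t$ is self-adjoint, we may assume that $t=0$.

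Let $\ell=1/\varepsilon$, and define $w(\alpha)=\sum_{W\supseteq\alpha}\|R_W\|^2$ for $\alpha\subseteq[\nu]$. The inequality $\binom ja\le\ell^ae^{\varepsilon j}$ gives

$$\sum_{|\alpha|=a}w(\alpha)=\sum_W\binom{|W|}{a}e^{-2\varepsilon|W|}\|G_W\|^2\le\ell^a.\tag{4}$$

Define

$$R^S=\sum_{|W\cap S|\le2d}R_W,\qquad p_S=\operatorname{tr}(R^SA_SR^S)\ge0.$$

We first compare $\langle A_S,R^2\rangle$ with $p_S$. A fixed set $\alpha$ lies in $S$ with probability at most $b^{-|\alpha|}$. Hence (4) implies that $\mathbb E_S\|R-R^S\|^2\le(\ell/b)^{2d}$. Since $\|R^S\|\le\|R\|\le1$, the Cauchy–Schwarz inequality and (2) yield

$$\mathbb E_S\,\mathbb E\big|\Lambda_S(\langle A_S,R^2\rangle-p_S)\big|\le2(4\lambda K\ell/b)^d\le2\delta^d.\tag{5}$$

We next apply (3) to $p_S$ with $k=4d$. As $p_S$ is nonnegative,

$$\mathbb E[\Lambda_Sp_S]\ge-\sum_{I\subseteq S,\ d<|I|\le4d}\big|\mathbb E[\Delta_Ip_S]\big|.\tag{6}$$

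Fix $I\subseteq S$ with $|I|=j$, and group the components of $R^S$ according to $\alpha=W\cap I$. The group indexed by $\alpha$ has squared norm at most $w(\alpha)$. A pair of groups $\alpha,\beta$ contributes to $\mathbb E[\Delta_Ip_S]$ only if $\alpha\cup\beta=I$, because $\Delta_I$ has mean zero in each of its variables. Therefore

$$\mathbb E_S\sum_{I\subseteq S,\ |I|=j}\big|\mathbb E[\Delta_Ip_S]\big|\le\Big(\frac{2\lambda}{b}\Big)^j\sum_{|\alpha\cup\beta|=j}\sqrt{w(\alpha)w(\beta)}.\tag{7}$$

By the arithmetic–geometric mean inequality and symmetry, the last sum is at most

$$\sum_{|\alpha\cup\beta|=j}\nu^{(|\alpha|-|\beta|)/2}\,w(\alpha).$$

For fixed $\alpha$ with $|\alpha|=a$, there are at most $2^a\nu^{j-a}$ choices of $\beta$, and each has $|\beta|\ge j-a$. The coefficient of $w(\alpha)$ is thus at most $2^a\nu^{j/2}$. By (4), the sum is at most $\nu^{j/2}\sum_{a=0}^j(2\ell)^a\le(4\ell\sqrt\nu)^j$.

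Since $\nu=Kb$, the right side of (7) is at most $\delta^j$. Now (6) gives $\mathbb E_S\mathbb E[\Lambda_Sp_S]\ge-\sum_{j>d}\delta^j\ge-\delta^d$. Combining this with (5) proves the lemma. ∎

## 4 Lower bound for arbitrary semidefinite relaxations

In this section, we apply the preceding lemmas to Gram matrices of Gaussian vectors. For $u_1,\dots,u_K\in\mathbb R^m$, define

$$f(u_1,\dots,u_K)=\frac{\|u_1+\dots+u_K\|^2}{Km}.$$

This function has mean one when the $u_i$ are independent standard Gaussians. We first construct a diffuse measure under which its mean is large.

**Lemma 4.1.** *Let $n\ge K\ge8d$, $0<\gamma\le1/2$, $m=\lceil K\ln n\rceil$, and $\lambda=4n^{\gamma/2}$. There is a $(\lambda,d)$-diffuse measure $\mu$ such that*

$$\mathbb E_\mu f\ge\frac{\gamma}{48}\sqrt{\frac K{8d}}.$$

*Proof.* Put $s=6/\gamma$ and $\theta=1/(s\sqrt{8Kd})$. Under $\mu_0$, let the $m$ rows of the matrix $[u_1\cdots u_K]$ be independent centered Gaussians with covariance $(1-\theta)I_K+\theta\mathbf 1\mathbf 1^\top$.

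Let $L^0_U$ be the marginal density on a set $U$ of cardinality $1\le j\le4d$, relative to the standard Gaussian measure. The corresponding covariance has eigenvalues $1+a_i$, where $a_1=(j-1)\theta$ and $a_2=\dots=a_j=-\theta$. Because $K\ge8d$, we have $s|a_i|\le1/2$. Gaussian integration and the inequality $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$ give

$$\mathbb E_{\mu_0}(L^0_U)^s=\prod_{i=1}^j\big[(1+a_i)^s(1-sa_i)\big]^{-m/2}\le\exp(ms^2\theta^2j^2)\le n^j.$$

The last step uses $m\le2K\ln n$ and $j\le4d$.

Since $(\lambda/2)^s\ge n^3$, Markov's inequality shows that $L^0_U>(\lambda/2)^j$ with $\mu_0$-probability at most $n^{-2j}$. Let $\mathcal E$ be the event that this happens for no such $U$. Then

$$\mu_0(\mathcal E)\ge1-\sum_{j\ge1}K^jn^{-2j}\ge3/4.$$

Let $\mu$ be $\mu_0$ conditioned on $\mathcal E$. Its marginal density on $U$ is at most $\frac43(\lambda/2)^j\le\lambda^j$, so $\mu$ is $(\lambda,d)$-diffuse.

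Under $\mu_0$, the variable $f$ has the law of $(1+(K-1)\theta)\chi^2_m/m$. Since $m\ge16$, Chebyshev's inequality gives $f\ge\theta K/2$ with probability at least $1/2$. This event has $\mu$-probability at least $1/4$. Hence $\mathbb E_\mu f\ge\theta K/8$, which is the claimed bound. ∎

From now on, let $m=\lceil K\ln n\rceil$, $b=\lfloor n/K\rfloor$, and $\nu=Kb$. Define $\Sigma(v)_{ij}=\langle v_i,v_j\rangle/m$ for $i,j\le\nu$, and set the other entries to zero. The vector $x_S=\mathbf 1_S/\sqrt K$ is feasible, and its objective value is $f_S(v):=f((v_i)_{i\in S})$.

An $m\times K$ standard Gaussian matrix has spectral norm above $\sqrt m+\sqrt K+t$ with probability at most $e^{-t^2/2}$ [8, Theorem II.13]. Take $t=2\sqrt m$ and use a union bound over supports. For $n\ge3$, the event $\mathcal G=\{v\mid z^*(\Sigma(v))\le16\}$ then satisfies

$$\Pr(v\notin\mathcal G)\le n^Ke^{-2m}\le n^{-K}.\tag{8}$$

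The next lemma is the standard passage from a formulation to a factorization [11], with a rescaling in the spirit of [4].

**Lemma 4.2.** *Let $\mathcal R$ have size $N$ and finite ratio $\rho$. There are $A_S\in\mathcal S_+^{N+1}$ and a Borel function $B$ with values in $\mathcal S_+^{N+1}$ such that $\operatorname{tr}A_S\le1$, $\operatorname{tr}B\le1$, and*

$$(N+1)\langle A_S,B(v)\rangle=\Big(1-\frac{f_S(v)}{16\rho}\Big)\mathbf 1_{\mathcal G}(v).\tag{9}$$

*Proof.* Write $\mathcal R=\pi(\mathcal S^N_+\cap\mathcal L)$. Passing to the smallest face of $\mathcal S^N_+$ that contains the section, we may assume that the section is strictly feasible.

For $v\in\mathcal G$, the affine function $1-\langle\Sigma(v),\pi(Z)\rangle/(16\rho)$ is nonnegative on the section. By conic duality, it agrees on $\mathcal L$ with $\langle Z,Q\rangle+q$ for some $Q\succeq0$ and $q\ge0$. Choose a preimage of each $x_Sx_S^\top$ and append a diagonal entry equal to one. This gives

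$$1-f_S(v)/(16\rho)=\langle A_S,B(v)\rangle\qquad(v\in\mathcal G)$$

with positive semidefinite factors of order at most $N+1$.

Restrict the factors to the sum of the ranges of the $A_S$. Let $A^*$ maximize the determinant over the convex hull of the $A_S$. Apply a congruence that makes $A^*$ the identity, and the dual congruence to $B$. First-order optimality of $A^*$ gives $\operatorname{tr}A_S\le N+1$.

For $v\in\mathcal G$, replace $B(v)$ by the positive semidefinite solution of the displayed equations with least Frobenius norm. This choice is semialgebraic in $v$, and hence Borel. It satisfies

$$\operatorname{tr}B(v)=\langle A^*,B(v)\rangle\le\max_S\langle A_S,B(v)\rangle\le1.$$

Finally, set $B=0$ outside $\mathcal G$, divide each $A_S$ by $N+1$, and pad with zeros. ∎

We can now prove the main result by evaluating one quantity in two ways.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $2\le K\le n$ and $0<\gamma\le1/2$. If $\mathcal R$ is a relaxation of size $N$ and*

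$$K(\ln N)^4\le c\,n^{1/2-\gamma},\tag{10}$$

*then*

$$\rho(\mathcal R)\ge c\,\gamma^{3/2}\sqrt{\frac{K\ln n}{\ln N}}.$$

*Proof.* We may assume that $\rho=\rho(\mathcal R)$ is finite. When $c$ is small, (10) forces $n$, and hence $N$, to exceed any given absolute constant. Set

$$\lambda=4n^{\gamma/2},\qquad d=\Big\lceil\frac{3\ln N}{\ln\lambda}\Big\rceil,\qquad h=\big\lceil\log_2(N^3n^d)\big\rceil,\qquad\varepsilon=\frac1{4h^2}.$$

Since $4\le\lambda\le n\le N$, we have

$$3\le d\le\min\Big\{4\ln N,\ \frac{8\ln N}{\gamma\ln n}\Big\},\qquad h=O\big((\ln N)^2\big).\tag{11}$$

If $K<8d$, then $K\ln n/\ln N<64/\gamma$, and the conclusion follows from $\rho\ge1$. We therefore assume that $K\ge8d$.

Take $\mu$ from Lemma 4.1 and $A_S,B$ from Lemma 4.2. Since $b\ge n/(2K)$, the parameter $\delta$ of Lemma 3.2 satisfies

$$\lambda\delta\le512\sqrt2\,h^2Kn^{\gamma-1/2}\le1,$$

where the last inequality follows from (10) and (11) for small $c$. Thus $\delta\le1/4$ and $\delta^d\le N^{-3}$. Condition (10) also gives $4\lambda K\le n$, so $|\Lambda_S|\le n^d$ by (2).

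Consider

$$\Xi=(N+1)\,\mathbb E_S\,\mathbb E\big[\Lambda_S\langle A_S,P_1B\rangle\big].$$

First, decompose $P_1B$ by Lemma 3.1 and apply Lemma 3.2 to each square. This gives

$$\Xi\ge-(N+1)\big(3h\delta^d+n^d2^{-h}\big)\ge-\frac{(N+1)(3h+1)}{N^3}\ge-\frac12.\tag{12}$$

Second, evaluate $\Xi$ using (9). The function $1-f_S/(16\rho)$ has Gaussian $L^2$ norm at most $2$. By (8) and the Cauchy–Schwarz inequality, removing $\mathbf 1_{\mathcal G}$ from (9) changes $\Xi$ by at most $2n^{d-K/2}\le1/2$.

The function $P_1f_S$ is a sum of functions of at most two of the vectors indexed by $S$, so (3) applies to it with $k=d$. Moreover, Jensen's inequality gives $P_1f_S\ge e^{-2}f_S$, because $\mathbb E[v_i'\mid v]=e^{-1}v_i$. It follows that

$$\Xi\le\frac32-\frac{\mathbb E_\mu f}{16e^2\rho}.\tag{13}$$

Together, (12) and (13) imply that $\rho\ge\mathbb E_\mu f/(32e^2)$. By Lemma 4.1 and (11),

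$$\mathbb E_\mu f\ge\frac{\gamma^{3/2}}{384}\sqrt{\frac{K\ln n}{\ln N}},$$

which completes the proof. ∎

We next combine the upper and lower bounds. Let $\rho^*(n,K,N)$ be the infimum of the ratios of all relaxations of size at most $N$.

**Corollary 4.1.** *Let $C_0$ be as in Proposition 2.2.*

1. *Fix $\gamma\in(0,1/2)$ and $a\ge C_0$. For large $n$ and $2\le K\le n^{1/2-\gamma}$, we have $\rho^*(n,K,n^a)=\Theta(\sqrt K)$, with constants depending only on $\gamma$ and $a$. The $D$-relaxation attains this order.*
2. *For large $n$, $2\le K\le n^{1/11}$, and integers $1\le r\le K$, we have $\rho^*(n,K,n^{C_0r})=\Theta(\sqrt{K/r})$, with absolute constants. In this range, a constant ratio requires size $n^{\Omega(K)}$.*

*Proof.* Propositions 2.1 and 2.2 give the upper bounds. In Part 1, condition (10) holds with $\gamma/2$ in place of $\gamma$. In Part 2, $K(\ln N)^4=O(n^{5/11}(\ln n)^4)$, so (10) holds with $\gamma=1/30$. ∎

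A weaker lower bound holds with no restriction on $K$.

**Corollary 4.2.** *There is an absolute constant $c'>0$ such that, for all $2\le K\le n$, every relaxation of size $N$ satisfies*

$$\rho(\mathcal R)\ge c'\,\frac{\sqrt{\min\{K,n/K\}}}{(\ln N)^6}.$$

*Proof.* For a large constant $C$, put $g=\lceil CK^2(\ln N)^8/n\rceil$, $K_0=\lfloor K/g\rfloor$, and $n_0=\lfloor n/g\rfloor$. Then $K/g=\Omega(\min\{K,n/K\}/(\ln N)^8)$. If $K_0<2$, the claim follows from $\rho(\mathcal R)\ge1$.

Otherwise, let $J$ be an $n_0\times n$ matrix whose rows have disjoint supports, each with $g$ entries equal to $g^{-1/2}$. Then $J\mathcal RJ^\top$ is a relaxation of size $N$ for the parameters $(n_0,K_0)$.

If $x$ is feasible for $(n,K)$, then $y=Jx$ satisfies $\|y\|\le1$ and $\|y\|_1\le\sqrt{2K_0}$. Split $y$ into consecutive groups of $K_0$ entries, in decreasing order of magnitude. The norms of these groups sum to at most $\|y\|+\|y\|_1/\sqrt{K_0}\le1+\sqrt2$. Hence, for every $\Sigma_0\succeq0$, the $K$-sparse optimum of $J^\top\Sigma_0J$ is at most six times the $K_0$-sparse optimum of $\Sigma_0$. This shows that $\rho(J\mathcal RJ^\top)\le6\rho(\mathcal R)$.

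For large $C$, Theorem 4.1 applies to $(n_0,K_0)$ with $\gamma=1/\ln n_0$. It gives $\rho(J\mathcal RJ^\top)\ge c\sqrt{K_0}/(\ln N)^{3/2}$, and the result follows. ∎

## 5 Instances on which the majorization relaxations close no gap

For $K>\sqrt n$, Corollary 4.2 does not match Proposition 2.1. In this section, we remove this discrepancy, up to a logarithm, for the relaxations of [13].

By the *majorization relaxations* we mean the rowsum, diagonal, 2-step, submatrix, and $T$-relaxations of [13, Section 5], and any combination of their constraints. All of them are contained in $\mathcal D$ [13, Section 5]. They use variables $y$ and $Y$ that represent $|x|$ and $|xx^\top|$, together with sorted copies and further auxiliary variables. Once positive and negative parts are eliminated, the signed variables $x$ and $X$ occur only through the diagonal of $X$ and through the conditions

$$|x|\le y,\qquad|X_{ij}|\le Y_{ij},\qquad X\succeq xx^\top\ \text{ or }\ X\succeq0.\tag{14}$$

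This structure gives a simple sufficient condition for feasibility.

**Lemma 5.1.** *Let $K\le p\le n$. Suppose that $X\succeq0$ vanishes outside its leading $p\times p$ block, and that in this block*

$$X_{ii}=\frac1p,\qquad|X_{ij}|\le\frac{K-1}{p(p-1)}\quad(i\ne j).$$

*Then $X$ belongs to every majorization relaxation.*

*Proof.* For each $K$-subset $S$ of $[p]$, the vector $\mathbf 1_S/\sqrt K$ gives a feasible value of all the variables. The average of these points is feasible by convexity. In the leading block, its matrix $Y$ has diagonal entries $1/p$ and off-diagonal entries $(K-1)/(p(p-1))$. Replace the signed variables of this average by $(0,X)$. The diagonal is unchanged, and (14) holds. ∎

We now choose a covariance matrix that is itself a multiple of such an $X$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $2\le K\le n$, some $\Sigma\succeq0$ has the following properties.*

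1. *The $D$-relaxation and every majorization relaxation have value $\lambda_{\max}(\Sigma)=1$.*
2. *The optimum satisfies $z^*(\Sigma)\le C\ln n/\min\{\sqrt K,n/K\}$.*

*Proof.* Let $\kappa=\min\{\sqrt K,n/K\}$, $m=\lceil24K\ln n\rceil$, and $a=\lfloor K\kappa/m\rfloor$. If $a=0$, then $\kappa=O(\ln n)$ and $\Sigma=e_1e_1^\top$ suffices.

Otherwise, put $p=am$, so that $K\le p\le\min\{n,K^{3/2}\}$. Let $\Phi=[Q_1\cdots Q_a]$, where the $Q_i$ are independent uniformly random orthogonal matrices of order $m$. The columns of $\Phi$ are unit vectors, and $\Phi\Phi^\top=aI_m$.

A uniformly random unit vector $\xi\in\mathbb R^m$ satisfies $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\|w\|^2/(2m)}$ for all $w$. We use this bound twice.

First, two distinct columns have inner product above $1/(2\sqrt K)$ in absolute value with probability at most $2e^{-m/(8K)}\le2n^{-3}$. With probability at least $1-1/n$, no pair does.

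Second, for fixed unit vectors $w$ and $x$, independence of the $Q_i$ gives $\Pr(w^\top\Phi x>3)\le e^{-9m/2}$. Take $1/2$-nets for $w$ and for the $K$-sparse unit vectors $x$. There are at most $5^m(5n)^K\le e^{3m}$ pairs. Thus, with probability at least $1-e^{-m}$, every $K$-sparse unit vector satisfies $\|\Phi x\|\le12$.

Fix $\Phi$ with both properties. Set $\Sigma=\Phi^\top\Phi/a$ and $X=\Phi^\top\Phi/p$, padded with zeros. Then $\Sigma$ is an orthogonal projection of rank $m$ and $X=\Sigma/m$, so $\langle\Sigma,X\rangle=1$.

Since $1/(2\sqrt K)\le(K-1)/(p-1)$, Lemma 5.1 applies to $X$. No point of $\mathcal D$ has value above $\lambda_{\max}(\Sigma)=1$, which proves Part 1. Finally, $z^*(\Sigma)\le144/a\le288m/(K\kappa)$, which proves Part 2. ∎

Proposition 2.1 and Theorem 5.1 show that each majorization relaxation has ratio $\min\{\sqrt K,n/K\}$ up to a factor $O(\log n)$. Its worst ratio over $K$ is therefore $n^{1/3}$, up to the same factor.

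**Remark 5.1.** In Lemma 5.1, the unsigned variables are an average of exact solutions. Theorem 5.1 therefore survives the addition of every valid convex constraint on these variables, including their exact convex hull.

## 6 Conclusion

We bounded the worst-case gain available from strengthening semidefinite relaxations of sparse PCA with constraints that do not depend on the data. For $K\le n^{1/2-\gamma}$, the classical relaxation is optimal up to a constant among all such relaxations of polynomial size. For $K\le n^{1/11}$, size $n^{\Theta(r)}$ yields ratio $\Theta(\sqrt{K/r})$. For the majorization relaxations of [13], we determined the ratio for all $n$ and $K$ up to a logarithm, using instances on which they close none of the classical gap. These are asymptotic worst-case statements and are consistent with the gains observed in [13].

One range remains open. For general relaxations of polynomial size and $K>\sqrt n$, our bounds leave the best ratio between $\sqrt{n/K}$ and $\min\{\sqrt K,n/K\}$, up to logarithmic factors. Maximized over $K$, it lies between $n^{1/4-o(1)}$ and $O(n^{1/3})$.
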